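# Constant-Overhead MPC Simulation in the Node-Capacitated Clique Needs Polynomial Slack: A Conditional Lower Bound for Capacity up to $n^{1/2-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schneider and Werthmann showed that the Node-Capacitated Clique (NCC) with capacity $C=MS/n$ simulates Massively Parallel Computation (MPC) with $M\ge n$ machines of memory $S$ at constant overhead if $C\ge a\,n^{\delta}$. Here $a$ is the arboricity of the input graph and $\delta>0$ is a constant. Their complementary impossibility result requires $C=o(a/\log n)$.

We show that the factor $n^\delta$ is necessary whenever $n^\varepsilon\le S\le C\le n^{1/2-\varepsilon}$, assuming the 1v2-cycles conjecture for machines with unrestricted local computation. For slack $\beta=C/a\ge2$ and maximum degree $\Delta$, we give a decision problem that takes $O(1)$ rounds in MPC and $\Omega(\min\{\Delta/C,\ \log\log_\beta n\})$ rounds in NCC, even with randomization. We also give an unconditional deterministic simulation with additive overhead $O(1+\min\{\Delta/C,\ \log_\beta n\})$. Under the conjecture, these bounds determine exactly when constant overhead is possible in this range.

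## 1 Introduction

The MPC model and the Node-Capacitated Clique [1] both let any two processors communicate, subject to a bandwidth limit per processor. They differ in where the input starts. In $\mathrm{MPC}(M,S)$ the edges of a graph are spread over the machines, and a machine can send its whole share in one round. In $\mathrm{NCC}(C)$ every vertex starts with all its incident edges, which may be many more than the $C$ words it can send.

Schneider and Werthmann [16] compared the models at equal total bandwidth $MS=nC$ and identified the arboricity $a$ as the decisive parameter. They gave constant-overhead simulations of MPC in two cases: when all degrees are $O(C)$, and when $C\ge a\,n^\delta$. They also showed that constant overhead can fail when $C=o(a/\log n)$. This leaves a gap of a factor $n^\delta\log n$.

One might expect the true threshold to be near $C=a$. The graph has fewer than $an$ edges, and they can be assigned to endpoints so that no node gets more than $a$. Moreover, without knowing such an assignment, every node can compress its input to $O(a)$ words so that the compressed inputs together determine the graph [4]. Hence for $C\ge a$, constantly many rounds carry enough information across every cut of the network.

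We show that this expectation is wrong for $n^\varepsilon\le C\le n^{1/2-\varepsilon}$, unless the 1v2-cycles conjecture fails. In this range, the two cases found in [16] are the only ones in which bounds on arboricity and degree guarantee constant overhead. For example, let $a=n^{1/3}$ and $C=a\cdot2^{\sqrt{\log n}}$. Deciding whether a given matching has an alternating 4-cycle takes $O(1)$ rounds in $\mathrm{MPC}(n,C)$. Under the conjecture, it takes $\Omega(\log\log n)$ rounds in $\mathrm{NCC}(C)$.

### 1.1 Models

We fix a constant $\varepsilon\in(0,1/4]$, on which hidden constants may depend, and take $n$ sufficiently large. Logarithms are binary. A word has $\Theta(\log n)$ bits, enough for an edge with its labels.

**Node-Capacitated Clique.** In $\mathrm{NCC}(C)$ the processors are the $n$ vertices of a simple input graph. The set of IDs is globally known, so we take it to be $[n]$. A node knows its own label, its neighbors, and the labels of its incident edges. In each round it may send $C$ words and receive $C$ words, with arbitrary partners. Local computation is free.

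**Massively Parallel Computation.** In $\mathrm{MPC}(M,S)$ each of $M$ machines stores at most $S$ words and exchanges at most $S$ words per round. The labeled edges are initially distributed arbitrarily. In both models, the answer to a decision problem is yes if and only if some processor accepts.

**Randomization.** Our upper bounds are deterministic. Our lower bound allows NCC algorithms to use shared randomness and to fail with probability $1/n$ on each input. Exceeding the capacity counts as a failure. An $r$-round algorithm always has $r\ge1$.

**Hardness Assumption.** The 1v2-cycles problem asks whether a graph is one cycle of length $\nu$ or two cycles of length $\nu/2$. We use the usual conjecture about it (see [9, 14, 15]) in the following form.

**Conjecture 1 (1v2 cycles).** *For all constants $c>0$ and $\gamma\in(0,1)$ there is $\eta>0$ such that, for all large even $\nu$, solving the 1v2-cycles problem with probability $2/3$ in $\mathrm{MPC}(\nu^c,\nu^\gamma)$ takes at least $\eta\log\nu$ rounds.*

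As in [15], the machines in this conjecture may apply arbitrary, non-uniform functions to their memory. We need this because they will execute the unrestricted local computations of NCC nodes. The MPC algorithm for our separating problem uses only sorting and aggregation.

### 1.2 Simulation Definition

Following [16], a graph problem is *output-compatible* if a valid MPC output remains valid when each NCC node holds the outputs of $O(M/n)$ machines. Decision problems have this property. Let $\mathcal P_{a,\Delta}$ be the family of output-compatible problems on graphs of arboricity at most $a$ and maximum degree at most $\Delta$. We call $\beta:=C/a$ the *slack*.

**Definition 2 (Model dominance, cf. [16]).** *We write $\mathrm{MPC}(M,S)\le_{\mathcal P}\mathrm{NCC}(C)$ if every problem in $\mathcal P$ with a $\tau$-round $\mathrm{MPC}(M,S)$ algorithm has an $\mathrm{NCC}(C)$ algorithm with $O(\tau+1)$ rounds. If it has one with $O(\tau+f)$ rounds, we speak of additive overhead $O(f)$.*

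The NCC algorithm need not resemble the MPC algorithm. An impossibility result must therefore exclude all fast NCC algorithms for some problem.

### 1.3 Overview and Contributions

Table 1 places our bounds next to those of [16].

| Source | Overhead | Requirements | Notes |
|---|---|---|---|
| [16, Thms. 8, 9] | $\omega(1)$ | $C=o(a/\log n)$ | triangle listing |
| [16, Lem. 11] | $O(1)$ | $\Delta=O(C)$ | deterministic |
| [16, Thm. 18] | $O(1)$ | $C\ge a\,n^\delta$ | deterministic |
| Thm. 11 | $\Omega(\min\{\Delta/C,\log\log_\beta n\})$ | $\beta\ge2$, $\ n^\varepsilon\le S\le C\le n^{1/2-\varepsilon}$ | decision problem, assumes Conjecture 1 |
| Thm. 12 | $O(1+\min\{\Delta/C,\log_\beta n\})$ | $\beta\ge2$, $\ n^\varepsilon\le C\le n^{1-\varepsilon}$ | additive, deterministic |

*Table 1: Simulating $\mathrm{MPC}(M,S)$ in $\mathrm{NCC}(C)$ for $MS=nC$. The upper bounds assume $M\ge n$ and output compatibility.*

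**Conditional Impossibility of MPC Simulation in NCC.** Our main result is the following separation.

**Theorem (cf. Lem. 4, Thm. 11).** *Assume Conjecture 1. Let $n^\varepsilon\le S\le C\le n^{1/2-\varepsilon}$, $MS=nC$ and $2\le a\le C/2$. There is a decision problem on connected labeled graphs of arboricity at most $a$ and maximum degree at most $\Delta$ that takes $O(1)$ rounds in $\mathrm{MPC}(M,S)$ and $\Omega(\min\{\Delta/C,\log\log_\beta n\})$ rounds in $\mathrm{NCC}(C)$.*

Since legal inputs contain no information bottleneck, we also run the NCC algorithm on illegal ones. From a *template* graph $H$ we build a random instance by replacing each vertex with about $2a$ nodes. If $H$ is a forest, the instance has arboricity at most $a$, and the algorithm almost always succeeds. If $H$ has a dense component, a set-disjointness argument forces noticeably more failures. With polynomially many MPC machines we can measure the success probability, because we generate the instances and know their answers.

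We then transform a dense template into a forest by moving one edge at a time. Some move changes the success probability by at least $n^{-2}$. Given $D$ permutations and two points $s,t$, we construct in constant rounds a graph isomorphic to the template either before or after this move. Which case occurs depends on whether the composition of the permutations maps $s$ to $t$.

An $r$-round NCC algorithm therefore lets MPC compose $D=(\log_\beta n)^{\Omega(1)}$ permutations in $O(r)$ rounds. This speeds up pointer doubling and refutes the conjecture unless $r=\Omega(\log D)$.

**MPC Simulation with Small Slack.** We combine the peeling approach of [16] with the sketches of [4] to obtain a deterministic simulation for every slack $\beta\ge2$ (Theorem 12). Its overhead is bounded exactly when our lower bound is, which gives a characterization.

**Theorem (cf. Cor. 13).** *Assume Conjecture 1 and the parameter range above. Then $\mathrm{MPC}(M,S)\le_{\mathcal P_{a,\Delta}}\mathrm{NCC}(C)$ if and only if there is a constant $\delta>0$ such that, for each large $n$, we have $\Delta\le C/\delta$ or $C\ge a\,n^\delta$.*

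**Limits of the Result.** Our bounds on the overhead match for $C\le\Delta\le C\log\log_\beta n$. For unrestricted degree they leave a gap between $\log\log_\beta n$ and $\log_\beta n$. We claim no lower bound for $C\ge n^{1/2-o(1)}$, since the proof needs a template, which has at most $n/a$ vertices, to be polynomially larger than $C$. Finally, removing the conjecture would yield a super-constant round lower bound for a problem in $\mathsf P$ in strongly sublinear MPC with linear total memory (Theorem 14).

### 1.4 Further Related Work

**Sparse Graphs in NCC and MPC.** Augustine et al. [1] introduced NCC and gave algorithms parameterized by arboricity. These rest on the peeling procedure of Barenboim and Elkin [3], as does the simulation in [16]. Becker et al. [4] reconstruct sparse graphs from power sums of neighbor IDs. Latypov, Lenzen and Uitto [11] compute maximal matchings of nearly regular graphs in NCC with less than one bit of communication per edge. A lower bound thus cannot presume that edges are transmitted individually, and ours does not.

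In MPC, Ghaffari and Grunau [8] and Mitrović, Pan and Sheu [13] compute low out-degree orientations in $\mathrm{poly}(\log\log n)$ rounds. Their algorithms start from a balanced edge list, which an NCC simulation first has to produce.

**Conditional Lower Bounds.** Ghaffari, Kuhn and Uitto [9] derive MPC lower bounds from the 1v2-cycles conjecture for *component-stable* algorithms; see also [5]. From them we take the idea of laying out the layers of a ball along a connectivity instance. We need no stability assumption. We rename vertices at random and use only the global success probability, which is then a graph invariant.

Comparing trees with graphs of high girth goes back to Linial [12]. The encoding of set disjointness by two graph copies joined by a matching follows Drucker, Kuhn and Oshman [6]. The disjointness bound we use comes from Bar-Yossef et al. [2].

## 2 Conditional Impossibility of Simulating MPC in NCC

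Throughout this section, $2\le a\le C/2$, $\ C\le n^{1/2-\varepsilon}$ and $1\le w\le\lceil\log n\rceil$.

### 2.1 The Separating Problem

**Definition 3 (Alternating 4-cycle).** *An instance of $\mathrm{ALT}_w$ is a graph in which the edges of a matching are marked and every unmarked edge has a nonempty set of colors from $[w]$. The question is whether some 4-cycle consists of two marked edges and two unmarked edges with a common color.*

A color set fits into one word. For $w=1$ the colors play no role. We use larger $w$ only to obtain the tight dependence on $\Delta$.

**Lemma 4.** *Let $S\ge n^\varepsilon$ and $MS=nC$. On graphs of arboricity at most $a$, $\mathrm{ALT}_w$ can be decided deterministically in $O(1)$ rounds of $\mathrm{MPC}(M,S)$.*

*Proof.* By group aggregation (Lemma 15), every unmarked edge learns the marked edges at its endpoints. Discard it if one of them is missing. Group the remaining edges by their unordered pair of marked edges. A group has at most four members, so a second aggregation collects it. The answer is yes exactly if some group contains two vertex-disjoint edges with a common color. All steps handle $O(an)$ records. ∎

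### 2.2 Sparse and Dense Templates

Put $b:=a-1\ge a/2$. A *template* is a graph $H$ on $h$ vertices, where $3hb\le n$.

For given $h$ we fix a spanning tree on the $n$ nodes. For every $(v,j)\in[h]\times[b]$ it has two nodes $(v,j,0)$ and $(v,j,1)$, joined by a marked edge. The other $n-2hb\ge hb$ nodes form a path, and each node $(v,j,0)$ is joined to its own path node. The unmarked tree edges have color set $\{1\}$.

Let $\mu$ be the distribution that gives probability $1/2$ to $(0,0)$ and probability $1/4$ to each of $(0,1)$ and $(1,0)$.

**Definition 5 (Random instance).** *The instance $G(H)$ is obtained from the spanning tree as follows. All random choices are independent.*

1. *Rename the vertices of $H$ by a uniformly random bijection to $[h]$.*
2. *A **slot** is a tuple $(u,v,j,j',c)$ with $uv\in E(H)$, $u<v$, $\ j,j'\in[b]$ and $c\in[w]$. Draw a pair $(x,y)\sim\mu$ for each slot.*
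3. *Draw a uniform slot $J$ and a uniform bit $\sigma$. If $\sigma=1$, overwrite the pair of $J$ with $(1,1)$.*
4. *For each slot, give color $c$ to the node pair $\{(u,j,0),(v,j',0)\}$ if $x=1$, and to $\{(u,j,1),(v,j',1)\}$ if $y=1$. Every node pair that receives a color becomes an unmarked edge.*

**Lemma 6.** *The graph $G(H)$ is connected, and it is a yes-instance if and only if $\sigma=1$. If $H$ has maximum degree at most $B$, where $B\ge2$, then $G(H)$ has maximum degree at most $aB$. If $H$ is a forest, then $G(H)$ has arboricity at most $a$.*

*Proof.* The spanning tree gives connectivity. All four nodes of an alternating 4-cycle lie on marked edges, so none is a path node. No unmarked edge joins nodes with different last coordinates. The two unmarked edges of such a cycle are therefore $\{(u,j,0),(v,j',0)\}$ and $\{(u,j,1),(v,j',1)\}$ for some $u,v,j,j'$. Both exist and have color $c$ exactly if the corresponding slot holds $(1,1)$. Such a slot exists exactly if $\sigma=1$.

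Every degree is at most $\max\{3,bB+2\}\le aB$.

If $H$ is a forest, root its trees. For $j'\in[b]$, consider the edges of $G(H)$ of the form $\{(u,j,\xi),(v,j',\xi)\}$ in which $v$ is the parent of $u$. Each node has at most one such edge towards a smaller depth, so these edges form a forest. The $b$ forests and the spanning tree cover $G(H)$. ∎

We will run NCC algorithms outside their promise, so we fix what this means. In a deterministic algorithm $\mathcal A$, the action of a node is a function of its ID, its input, and the messages it has received. Where this function is undefined or would send more than $C$ words, we let the node send nothing and reject.

An $r$-round run on $G(H)$ *succeeds* if no node is sent more than $C$ words in any round and the decision equals $\sigma$. Let $p_{\mathcal A}(H)$ be the probability of success. By step 1 of Definition 5, it depends only on the isomorphism type of $H$.

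**Lemma 7.** *There is a constant $c_0\ge2$ with the following property. Let $\mathcal A$ be a deterministic $r$-round $\mathrm{NCC}(C)$ algorithm and let $B\ge c_0\,r\beta\log n/w$. Suppose that $K$ is a nonempty union of components of a template $H$, with $|E(K)|\ge B|V(K)|/4$. Then*
$$p_{\mathcal A}(H)\le1-\frac{|E(K)|}{4|E(H)|}.$$

*Proof.* With probability $|E(K)|/|E(H)|$, the slot $J$ belongs to an edge of $K$. Condition on this event, on the renaming, and on the pairs of all slots outside $K$. It suffices to bound the conditional success probability by $3/4$.

The bit $\sigma$ and the pairs of the remaining $L=|E(K)|b^2w$ slots are distributed as in Lemma 17. Give their first coordinates to Alice and their second coordinates to Bob. Write $\kappa=|V(K)|$. Alice knows the inputs of the $\kappa b$ nodes $(v,j,0)$ with $v\in V(K)$. No edge of $H$ leaves $K$, so Bob knows the inputs of all other nodes.

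The players simulate their nodes. In each round, Alice reports the at most $\kappa bC$ words her nodes send, with senders and receivers. Bob reports the words addressed to her nodes, or aborts if there are more than $\kappa bC$ of them. At the end, each player announces whether one of their nodes accepts. The protocol uses $\lambda\le c_1r\kappa bC\log n$ bits for a constant $c_1\ge1$. Whenever the run succeeds, the protocol does not abort and outputs $\sigma$.

Using $L\ge\kappa Bb^2w/4$ and $b\ge a/2$, we get
$$\frac\lambda L\le\frac{4c_1rC\log n}{Bbw}\le\frac{8c_1r\beta\log n}{Bw}\le\frac{8c_1}{c_0}.$$
For $c_0=1152\,c_1$ this is at most $1/144$. Lemma 17 then bounds the conditional success probability by $1/2+3/12=3/4$. ∎

### 2.3 From a Dense Template to a Forest

The next lemma connects the two kinds of templates. It also shows that telling two consecutive templates apart suffices to evaluate a composition of permutations.

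**Lemma 8.** *Let $B,D,N\ge2$ be integers. There are graphs $H_0,\dots,H_m$, with $m\le B^{2D+2}$, that have maximum degree at most $B$, have the same number $h\le NB^{3D+3}$ of vertices, and satisfy the following.*

1. *$H_m$ is a forest.*
2. *$H_0$ has a nonempty union of components $K$ with $|E(K)|\ge B|V(K)|/4$ and $|E(H_0)|\le NB^{D+1}|E(K)|$.*
3. *For every $i\in[m]$ and $s,t\in[N]$ there is a map from tuples $(\pi_1,\dots,\pi_D)$ of permutations of $[N]$ to edge lists on $h$ vertices. Each list entry is a function of at most one value $\pi_k(x)$, where $k$ and $x$ are fixed for that entry. The resulting graph is isomorphic to $H_{i-1}$ if $\pi_D\circ\dots\circ\pi_1(s)=t$, and to $H_i$ otherwise.*

*Proof.* Let $K$ be the graph of Lemma 18, with edges $u_1v_1,\dots,u_mv_m$. Then $m\le B|V(K)|/2=B^{2D+2}$. We first construct graphs $K=K_0,K_1,\dots,K_m$ of maximum degree at most $B$ that have no cycle shorter than $2D+2$.

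In the graph $K_{i-1}-u_iv_i$, let $T_i$ be the subgraph induced by the ball of radius $D$ around $v_i$. By the girth bound, $T_i$ is a tree and does not contain $u_i$. We root it at $v_i$. It has at most $B^{D+1}$ vertices, and its root has degree at most $B-1$.

Obtain $K_i$ from $K_{i-1}-u_iv_i$ by adding a new copy of $T_i$ and joining its root to $u_i$. This preserves the degree bound. The cycles of $K_i$ are exactly the cycles of $K_{i-1}$ that avoid the edge $u_iv_i$. Hence the girth bound is preserved and $K_m$ is a forest.

Let $H_i$ be the disjoint union of $K_i$, of $N-2$ copies of $T_l$ for each $l\le i$, and of $N-1$ copies of $T_l$ for each $l>i$. Every $H_i$ has
$$h=|V(K)|+(N-1)\sum_{l=1}^m|V(T_l)|\le NB^{3D+3}$$
vertices. Moreover, $|E(H_0)|\le m+(N-1)mB^{D+1}\le NB^{D+1}m$. This proves (1) and (2).

For (3), consider $H':=H_{i-1}-u_iv_i$. It contains $N$ disjoint copies of $T_i$, namely the original ball and $N-1$ separate components. Name their vertices $(z,x)$ with $z\in V(T_i)$ and $x\in[N]$, so that the original ball has $x=t$. Every edge that leaves one of the copies starts at a vertex $(z,t)$ with $z$ at depth $D$ and ends outside all copies. Adding the edge $\{u_i,(v_i,x)\}$ to $H'$ gives $H_{i-1}$ if $x=t$. For $x\ne t$ it gives a graph isomorphic to $H_i$.

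Now modify $H'$ according to the permutations. For each vertex $z'$ of $T_i$ at depth $k\ge1$ with parent $z$, and each $x\in[N]$, replace
$$\{(z,x),(z',x)\}\qquad\text{by}\qquad\{(z,x),(z',\pi_k(x))\}.$$
Finally, add the edge $\{u_i,(v_i,s)\}$. Each edge depends on at most one value $\pi_k(x)$, as required.

Let $\rho_k=\pi_D\circ\dots\circ\pi_{k+1}$, where $\rho_D$ is the identity. Rename $(z,x)$ to $(z,\rho_k(x))$ whenever $z$ has depth $k$. Since $\rho_{k-1}=\rho_k\circ\pi_k$, this restores the original tree edges. It fixes all vertices at depth $D$ and all vertices outside the copies, so the other edges of $H'$ are unchanged. The added edge becomes $\{u_i,(v_i,\rho_0(s))\}$. This proves (3). ∎

### 2.4 Reduction from 1v2 Cycles

For a number of rounds $1\le r\le\log n$, define
$$B=\Big\lceil\frac{c_0\,r\beta\log n}{w}\Big\rceil,\qquad D=\Big\lfloor\frac{\varepsilon}{12}\log_Bn\Big\rfloor,\qquad N=4\lceil\sqrt n\rceil.\tag{1}$$
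The quantity inside the first ceiling is at least 2. The next two statements are unconditional.

**Lemma 9.** *Suppose that $D\ge2$ and that $\mathrm{ALT}_w$ has an $r$-round $\mathrm{NCC}(C)$ algorithm with failure probability at most $1/n$ on connected graphs of arboricity at most $a$ and maximum degree at most $aB$. Then the composition of $D$ permutations of $[N]$ can be computed in $O(r)$ rounds of $\mathrm{MPC}(n^{O(1)},n^{(1-\varepsilon)/2})$ with unrestricted local computation and failure probability $2^{-\Omega(n)}$.*

*Proof.* Take $H_0,\dots,H_m$ from Lemma 8. We have $B^{3D+3}\le B^{6D}\le n^{\varepsilon/2}$. Therefore
$$3hb\le3N\,n^{\varepsilon/2}\,n^{1/2-\varepsilon}\le n,\qquad m\le n,\qquad NB^{D+1}\le n/8.$$
In particular, every $H_i$ is a template.

**Finding a gap.** By Lemma 6, every outcome of $G(H_m)$ satisfies the promise. By averaging, we can fix the random bits of the given algorithm so that the resulting deterministic algorithm $\mathcal A$ has $p_{\mathcal A}(H_m)\ge1-1/n$. Lemma 7 and Lemma 8(2) give $p_{\mathcal A}(H_0)\le1-2/n$. Hence some $i\in[m]$ satisfies
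$$p_{\mathcal A}(H_i)-p_{\mathcal A}(H_{i-1})\ge n^{-2}.$$
Let $\theta$ be the midpoint of these two probabilities. The algorithm $\mathcal A$, the templates, $i$ and $\theta$ do not depend on the input permutations. They are built into the MPC algorithm.

**One trial.** Fix $s,t\in[N]$, and let $H$ be the graph from Lemma 8(3). Its edge list is produced in $O(1)$ rounds by broadcasting each value $\pi_k(x)$ to the entries that depend on it.

We now sample $G(H)$, using one machine for each of the at most $n^3$ slots. Every template vertex and every slot draws a random key of $10\lceil\log n\rceil$ bits. The ranks of the vertex keys define the renaming, and the slot with the smallest key is $J$. Ties are broken arbitrarily and occur with probability at most $n^{-4}$. In their absence, the renaming and $J$ are uniform and independent. One machine draws $\sigma$, and each slot draws its pair from $\mu$. By Lemma 15, every slot learns $\sigma$, $J$ and the new names of its endpoints in $O(1)$ rounds.

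Assign a further machine to each NCC node, and let every slot inform the machines of the four nodes it concerns. A node occurs in at most $aBw=O(C\log^2n)$ slots. During the run it receives at most $rC\le C\log n$ words. Both amounts fit into $n^{(1-\varepsilon)/2}$ words.

To execute a round of $\mathcal A$, these machines compute their outgoing messages and count them per receiver by group aggregation. If some count exceeds $C$, the trial stops and is unsuccessful. Otherwise the messages are delivered directly. After $r$ rounds we compare the decision with $\sigma$. A trial thus takes $O(r)$ rounds, and its success probability is within $n^{-4}$ of $p_{\mathcal A}(H)$.

**Reading off the composition.** For each pair $(s,t)$, run $n^5$ independent trials, all in parallel. By Hoeffding's inequality, the fraction of successful trials is within $n^{-2}/4$ of its expectation, except with probability $2e^{-n/8}$. Suppose this holds for all $N^2$ pairs. Since $n^{-2}/4+n^{-4}<n^{-2}/2$, Lemma 8(3) shows that the fraction for $(s,t)$ is below $\theta$ exactly if $\pi_D\circ\dots\circ\pi_1(s)=t$. These pairs form the table of the composition. ∎

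**Theorem 10.** *Under the hypotheses of Lemma 9, the 1v2-cycles problem on $\nu=N/2$ vertices can be solved with probability $1-o(1)$ in $O(r\log\nu/\log D)$ rounds of $\mathrm{MPC}(\nu^{O(1)},\nu^{1-\varepsilon})$ with unrestricted local computation.*

*Proof.* Replace each edge by two opposite arcs and number the $N$ arcs by sorting. Let $\pi$ map the arc $(u,v)$ to the arc $(v,v')$ with $v'\ne u$. This permutation is computed in $O(1)$ rounds. Its orbits are the two orientations of each input cycle. Hence $\pi^{\nu/2}$ is the identity if and only if there are two cycles.

Start with $\nu/2$ copies of $\pi$. Repeatedly split the current list into groups of $D$, padding with identities, and compose all groups in parallel by Lemma 9. If a result is not a permutation, which aggregation detects, stop. After $\lceil\log_D\nu\rceil=O(\log\nu/\log D)$ steps only $\pi^{\nu/2}$ remains, and one more aggregation compares it with the identity.

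There are polynomially many compositions, so all are correct with probability $1-2^{-\Omega(n)}$. The bounds on machines and memory follow from $\nu\ge\sqrt n$. ∎

**Theorem 11.** *Assume Conjecture 1. Let $2\le a\le C/2$, $\ C\le n^{1/2-\varepsilon}$ and $1\le w\le\lceil\log n\rceil$. Suppose an $r$-round $\mathrm{NCC}(C)$ algorithm decides $\mathrm{ALT}_w$ with failure probability at most $1/n$ on connected graphs of arboricity at most $a$ and maximum degree at most $\Delta$. Then*
$$r=\Omega\Big(\min\Big\{\frac{w\,\Delta}{C\log n},\ \log\log_\beta n\Big\}\Big).$$

*Proof.* Let $\Lambda=\log_\beta n\le\log n$. We may assume that $r\le\log n$ and that $\Lambda$ exceeds a large constant depending on $\varepsilon$, since otherwise the claim is trivial. Define $B$ and $D$ by (1).

If $aB>\Delta$, then $B\le2c_0r\beta\log n/w$ gives $r>w\Delta/(2c_0C\log n)$, and we are done.

Otherwise, the algorithm handles maximum degree $aB$. Since $B\le\beta\log^3n$,
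$$\log_Bn\ \ge\ \frac12\min\Big\{\Lambda,\ \frac{\log n}{3\log\log n}\Big\}\ \ge\ \sqrt\Lambda .$$
It follows that $D\ge\Lambda^{1/4}\ge2$. Theorem 10 solves the 1v2-cycles problem in $O(r\log\nu/\log D)$ rounds, so Conjecture 1 implies $r=\Omega(\log D)=\Omega(\log\Lambda)$. ∎

Choosing $w=\lceil\log n\rceil$ gives the bound stated in the introduction. The uncolored problem $\mathrm{ALT}_1$ needs $\Omega(\log\log_\beta n)$ rounds already for $\Delta=C\log^2n$.

The bound also holds if NCC is given polynomially many additional nodes of capacity $C$ that have no input. Bob simulates them in Lemma 7, and each gets its own machine in Lemma 9. Extra total bandwidth of this kind therefore does not restore constant overhead.

## 3 MPC Simulation in NCC with Small Slack

**Preliminaries.** We use a finite-field version of the power sums of [4]. Fix a prime $q$ with $n<q\le2n$. Encode the label of an edge $e$ as a vector $\ell(e)$ of constant length over $\mathbb F_q$ whose first coordinate is 1. The *sketch* of a set $F$ of edges at a node $v$ is
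$$\Big(\sum_{uv\in F}u^j\,\ell(uv)\Big)_{0\le j<4C}.$$
It takes $O(C)$ words, is additive over disjoint sets, and reveals $|F|$ in its first entry. If $|F|\le2C$, it determines $F$ and its labels, because any $4C$ columns $(u^j)_{0\le j<4C}$ with distinct $u$ are linearly independent. Reed–Solomon syndrome decoding recovers them in polynomial time.

### 3.1 Simulation and Characterization

**Theorem 12.** *Let $n^\varepsilon\le C\le n^{1-\varepsilon}$, $\ 1\le a\le C/2$, $\ M\ge n$ and $MS=nC$. Every $\mathrm{MPC}(M,S)$ algorithm for a problem in $\mathcal P_{a,\Delta}$ can be simulated deterministically in $\mathrm{NCC}(C)$ with additive overhead $O(1+\min\{\Delta/C,\log_\beta n\})$.*

*Proof.* We use Lemma 16 throughout. It suffices to reach a state in which every node has recorded $O(C)$ labeled edges and every edge is recorded somewhere. Sorting then removes duplicates and balances the records, aggregation attaches the endpoint labels, and the nodes emulate the machines. We give two ways to reach this state.

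For the first, number the fewer than $2an\le nC$ pairs of a node and an incident edge, using prefix sums of the degrees. Pair number $k$ is sent to node $\lceil k/C\rceil$. Each node sends $C$ pairs per round and receives at most $C$ pairs in total. This takes $O(1+\Delta/C)$ rounds.

For the second, all nodes start out active. Each active node maintains the sketch of its edges to active neighbors. In a phase, every active node with at most $2C$ such edges decodes them, records them, and becomes inactive. The active subgraph has average degree below $2a$, so less than a $1/\beta$ fraction of its nodes stays active. After $\lceil\log_\beta n\rceil$ phases every edge is recorded.

It remains to update the sketches in $O(1)$ rounds per phase. Key a copy of each newly recorded edge by the endpoint opposite to the recording node. Sort these copies into consecutive blocks of $2C$, one block per node. The copies with key $v$ occupy an interval of nodes.

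The first and last node of this interval send their copies with key $v$ directly to $v$. Every other node of the interval holds only key $v$ and computes the sketch of its block. These sketches are added coordinatewise by group aggregation, to which $v$ contributes zeros in order to obtain the sum. Every node handles $O(C)$ words. A node $v$ that is still active now knows the sketch of the edges it lost in this phase, and subtracts it. ∎

**Corollary 13.** *Assume Conjecture 1. Let $n^\varepsilon\le S\le C\le n^{1/2-\varepsilon}$, $\ MS=nC$ and $2\le a\le C/2$, where all parameters are functions of $n$. Then*
$$\mathrm{MPC}(M,S)\le_{\mathcal P_{a,\Delta}}\mathrm{NCC}(C)\quad\Longleftrightarrow\quad\min\{\Delta/C,\ \log_\beta n\}=O(1).$$
*In particular, without a degree bound, constant overhead is possible if and only if $MS\ge a\,n^{1+\delta}$ for some constant $\delta>0$ and all large $n$.*

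*Proof.* Since $S\le C$, we have $M\ge n$. If the minimum is bounded, apply Theorem 12. If it is unbounded, so is $\min\{\Delta/C,\log\log_\beta n\}$. Then $\mathrm{ALT}_{\lceil\log n\rceil}$ separates the models by Lemma 4 and Theorem 11. For $\Delta=n-1$ the condition reads $\log_\beta n=O(1)$, that is, $\beta\ge n^\delta$ for a constant $\delta>0$. ∎

### 3.2 Hardness of Removing the Conjecture

**Theorem 14.** *There is a language $\mathcal L\in\mathsf P$ with the following property. Let $n^\varepsilon\le C\le n^{1-\varepsilon}$, $\ a\le C/2$ and $w\le\lceil\log n\rceil$. If $\mathrm{MPC}(n,O(C))$ decides $\mathcal L$ on inputs of $\Theta(nC)$ words in $\tau$ rounds, then $\mathrm{NCC}(C)$ decides $\mathrm{ALT}_w$ on graphs of arboricity at most $a$ in $O(\tau+1)$ rounds.*

*Proof.* An input of $\mathcal L$ consists of the parameters and $n$ sketches. Repeatedly take a remaining node whose sketch shows at most $2C$ edges, decode them, subtract them from the sketches of their other endpoints, and remove the node. Accept if this removes all nodes and the recovered graph is a yes-instance of $\mathrm{ALT}_w$. Reject otherwise, including when decoding fails. This procedure takes polynomial time.

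If the sketches come from a graph of arboricity at most $a$, the procedure recovers that graph, since every nonempty subgraph has a vertex of degree below $2a$. The NCC nodes compute their sketches without communication. Each then holds $O(C)$ words of the input of $\mathcal L$, and Lemma 16 applies. ∎

An unconditional version of Theorem 11 for $C\ge n^\varepsilon$ would thus give a super-constant round lower bound for a problem in $\mathsf P$, in strongly sublinear MPC with linear total memory and unrestricted local computation. We know of no such bound.

## A Subroutines and Auxiliary Results

### A.1 Basic MPC and NCC Routines

In *group aggregation*, processors hold pairs of a key and a value. The holder of each pair learns the combination, under an associative and commutative operation, of all values with that key. This includes counting and broadcasting within groups.

**Lemma 15 ([10]; see [16, Appendix A.1]).** *With $n^{\Omega(1)}$ words per machine and linear total memory, sorting, prefix sums and group aggregation on $n^{O(1)}$ records take $O(1)$ deterministic MPC rounds.*

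**Lemma 16 ([16, Lemmas 11 and 13, Corollary 12]).** *Let $n^\varepsilon\le C\le n^{1-\varepsilon}$. Each of the following takes $O(1)$ deterministic rounds of $\mathrm{NCC}(C)$:*

1. *one round of $\mathrm{MPC}(M,S)$ with $M\ge n$ and $MS=nC$, if each node holds the states of $O(M/n)$ machines;*
2. *one round of $\mathrm{NCC}(kC)$ for a constant $k$;*
3. *the routines of Lemma 15 with $O(C)$ records per node.*

### A.2 Set Disjointness

The following distributional bound is implicit in [2]. We derive it from three facts stated there about the Hellinger distance $d$, defined by $d(P,Q)^2=1-\sum_z\sqrt{P(z)Q(z)}$.

- **(H1)** The function $d$ is a metric, and the total variation distance is at most $\sqrt2\,d$.
- **(H2)** If $Z$ is a uniform bit and $\Pi$ has distribution $Q_Z$ given $Z$, then $I(Z;\Pi)\ge d(Q_0,Q_1)^2$.
- **(H3)** If $Q_{xy}$ is the transcript distribution of a private-coin protocol on inputs $x,y$, then $d(Q_{00},Q_{11})=d(Q_{01},Q_{10})$.

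**Lemma 17 (cf. [2]).** *Draw $L$ independent pairs $(X_j,Y_j)\sim\mu$, a uniform index $J\in[L]$ and a uniform bit $\sigma$. If $\sigma=1$, overwrite pair $J$ with $(1,1)$. Alice gets the first coordinates and Bob the second. A deterministic protocol with at most $\lambda$ bits, whose transcript determines its output, outputs $\sigma$ with probability at most $1/2+3\sqrt{\lambda/L}$.*

*Proof.* First consider the pairs without overwriting. Generate pair $j$ by choosing a uniformly random player $W_j$, who gets a uniform bit while the other player gets 0. Let $\Pi$ be the transcript and $I_j=I(X_jY_j;\Pi\mid W)$. The pairs are independent given $W$, so $\sum_jI_j\le I(XY;\Pi\mid W)\le\lambda$.

Fix $j$ and all $W_k$ with $k\ne j$. The players can now sample the other pairs privately. Let $Q_{xy}$ be the transcript distribution when pair $j$ equals $(x,y)$, and put $g=d(Q_{00},Q_{10})+d(Q_{00},Q_{01})$. Applying (H2) to both values of $W_j$ gives $I_j\ge\mathbb E[g^2]/4$, where the expectation is over the fixed $W_k$.

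By (H3) and the triangle inequality, $d(Q_{00},Q_{11})\le g$. Hence $Q_{11}$ is within distance $2g$ of each of $Q_{00},Q_{01},Q_{10}$. By (H1) and convexity, overwriting pair $j$ changes the transcript distribution by at most $2\sqrt2\,\mathbb E[g]\le6\sqrt{I_j}$ in total variation.

Averaging over $j$, the transcript distributions for $\sigma=0$ and $\sigma=1$ have total variation distance at most $6\sqrt{\lambda/L}$. The success probability exceeds $1/2$ by at most half of this. ∎

### A.3 Dense Graphs of High Girth

We use a standard greedy version of a result of Erdős and Sachs [7].

**Lemma 18.** *For integers $B,D\ge2$ there is a graph $K$ on $2B^{2D+1}$ vertices with maximum degree at most $B$, at least $B|V(K)|/4$ edges, and no cycle shorter than $2D+2$.*

*Proof.* Take an edge-maximal graph on these vertices subject to the degree and girth bounds. Any two vertices of degree below $B$ are within distance $2D$, since otherwise we could join them. All such vertices therefore lie in one ball of radius $2D$, which has at most $B^{2D+1}$ vertices. At least half of the vertices thus have degree $B$. ∎
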